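# Adjoint Sampling on Short Horizons: Global Convergence for Lipschitz Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjoint Sampling and its function-space version, the Functional Adjoint Sampler (FAS), train a diffusion sampler by repeatedly regressing on energy gradients at the sampler's own outputs. The Gibbs target is a fixed point of this procedure, but existing theory does not show that training reaches it. We prove that the unmodified iteration converges globally when the sampling horizon is sufficiently short. The energy may be any continuously differentiable function that is Lipschitz in the Cameron–Martin norm, with any number of modes. We assume a scalar reference drift, exact regression and simulation, and an initial law with finite Rényi divergence of a specified order. Convergence is geometric in Kullback–Leibler divergence, and neither the rate nor the admissible horizon depends on the Galerkin resolution. No damping, importance weights or warm start are needed. The proof rests on a maximum principle hidden in the FAS update, whose time weights match the constant in Hamilton's gradient estimate for the heat equation. Our sufficient horizon is very conservative: in the worst case it is doubly exponentially small in the squared Lipschitz constant.

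## 1. Introduction

Diffusion samplers draw from a Gibbs distribution by steering a reference process to it in finite time. Adjoint Sampling (AS; Havens et al., 2025) learns the steering control with a simple loop. It generates samples, draws reference bridges to them, and regresses the control on the energy gradient at the endpoint. Park, Lee and Liu (2026) carried this loop to function spaces and used the resulting Functional Adjoint Sampler (FAS) to generate molecular transition paths.

The basic question about the loop is whether it converges to the target. The usual justification is that critical points of Adjoint Matching are optimal controls (Domingo-Enrich et al., 2025). That statement concerns regression along simulated trajectories. AS and FAS gain their scalability by replacing these trajectories with reference bridges, a step called the *reciprocal projection*. This step changes the fixed-point equation, and the resulting loop does not descend a fixed loss. The loop also never evaluates the energy itself, so it is unclear whether it can correct the relative weights of separated modes.

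In this paper, we prove a global convergence theorem for the loop itself, projection included. Our starting point is the non-equilibrium formulation of FAS. It stops an Ornstein–Uhlenbeck reference at a finite time $T$ and adds a Gaussian density ratio to the terminal cost. Park et al. introduce this ratio to remove a bias. We show that it also stabilizes training.

Let $\epsilon$ be the fraction of its equilibrium variance that the reference has acquired at time $T$. For a scalar reference drift and a $G$-Lipschitz energy, there is a threshold $\epsilon_0(G)>0$ such that, for every $\epsilon\le\epsilon_0(G)$, exact FAS reaches KL error $\delta$ within

$$
O\Big(\frac1\epsilon\log\frac{1+D_0}{\epsilon\delta}\Big)
$$

refreshes of the replay buffer. Here $D_0$ is an initial Rényi divergence, which must be finite but may be arbitrarily large.

Our contributions are the following.

- We express one FAS update as a comparison between two Bayesian filters. For zero energy, this reveals an exact maximum principle.
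- We extend this principle to a dimension-free Rényi estimate for Lipschitz energies. The estimate needs no smoothness of the current law, and it accounts for the mismatch between the bridges used in regression and the trajectories used in sampling.
- We deduce global geometric convergence for short horizons, and uniqueness of the fixed point among laws with finite $D_0$.

**Notation.** We write $\rho(\phi)=\int\phi\,d\rho$ and $\gamma=\mathcal N(0,I)$. For $q>1$, the Rényi divergence is $D_q(\mu|\pi)=\frac1{q-1}\log\pi\big((d\mu/d\pi)^q\big)$. It is nondecreasing in $q$ and dominates $\mathrm{KL}(\mu|\pi)$. Total variation takes values in $[0,1]$. The letters $c,C$, with or without numerical subscripts, denote positive absolute constants.

## 2. Preliminaries

**Reference dynamics and target.** Let $Q$ be a positive trace-class operator on a separable Hilbert space. As in the implementation of FAS, we work on the span of its first $K$ eigenfunctions, where $K$ is arbitrary. The reference process is

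$$
dX_t=\mathcal AX_t\,dt+\sigma_t\,dW_t^Q,\qquad X_0=0,\qquad \mathcal A=-\kappa I,
$$

where $\kappa>0$ and the schedule $\sigma_t$ is positive and continuous with limit $\sigma_\infty>0$. Its equilibrium law is $\nu_\infty=\mathcal N(0,Q_\infty)$, with $Q_\infty=\sigma_\infty^2Q/(2\kappa)$. Its law at time $T$ is

$$
\nu_T=\mathcal N(0,\epsilon Q_\infty),\qquad \epsilon=\frac{2\kappa}{\sigma_\infty^2}\int_0^T\sigma_t^2e^{-2\kappa(T-t)}dt .
$$

For constant noise, $\epsilon=1-e^{-2\kappa T}$. The target and the terminal cost are

$$
d\pi\propto e^{-U}d\nu_\infty,\qquad g=U+\log\frac{d\nu_T}{d\nu_\infty}.
$$

**Assumption 2.1.** The energy $U$ is $C^1$, and $\|Q_\infty^{1/2}DU\|\le G$ everywhere for some $G\ge1$.

**The FAS iteration.** Given a buffer with law $\mu$, draw $X_T\sim\mu$ and draw $X_t$ from the reference bridge to $X_T$. Let $\alpha_\mu$ be the continuous minimizer of the FAS loss

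$$
\int_0^T\mathbb E\big\|\alpha(X_t,t)+\sigma_tQ^{1/2}e^{(T-t)\mathcal A}Dg(X_T)\big\|^2dt. \tag{1}
$$

Let $\Phi(\mu)$ be the time-$T$ law of

$$
dX_t=[\mathcal AX_t+\sigma_tQ^{1/2}\alpha_\mu(X_t,t)]\,dt+\sigma_t\,dW^Q_t,\qquad X_0=0 .
$$

With a replay buffer that holds the last $B\geq1$ epochs, training is the iteration

$$
\mu_{n+1}=\Phi(\bar\mu_n),\qquad \bar\mu_n\in\operatorname{conv}\{\mu_n,\dots,\mu_{n-B+1}\}, \tag{2}
$$

where $\mu_j=\mu_0$ for $j<0$. The case $B=1$ is the undamped iteration. After a deterministic change of variables, $\Phi$ is also the AS update with terminal reference law $\nu_T$ (Appendix B.1).

**Whitening.** From now on we use coordinates in which $\nu_\infty=\gamma$ and $|\nabla U|\le G$. Let $\Lambda\ge1$ be a log-Sobolev constant of the target, so that $\operatorname{Ent}_\pi(\phi^2)\le2\Lambda\,\pi(|\nabla\phi|^2)$. One can always take $\Lambda=e^{G^2+4G}$ (Appendix A). We put

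$$
M=1/\epsilon-1,\qquad \lambda=\log(1/\epsilon).
$$

## 3. Global Convergence of the Adjoint Sampler

The argument has two stages. A Rényi estimate brings the initial law into a bounded neighborhood of the target, and a KL estimate contracts that neighborhood to a point. All proofs are in Appendix B.

### 3.1 One Update as a Comparison of Filters

Let $\mathbb P$ be the law of the observation process

$$
z_v=(v-1)Y+\mathsf B_{v-1},\qquad v\ge1,
$$

where $Y\sim\pi$ and $\mathsf B$ is an independent Brownian motion. From here on, $\mathbb E$ denotes expectation under $\mathbb P$. Let $\pi_v$ and $\mu_v$ be the posteriors of $Y$ given $z_v$, computed from the priors $\pi$ and $\mu$. With $h=d\mu/d\pi$, define

$$
\ell_v=\log\pi_v(h),\qquad b_v=\mu_v(Y)-\pi_v(Y),\qquad \Delta_v=\mu_v(\nabla U)-\pi_v(\nabla U).
$$

These are functions of $(v,z_v)$. We also use the weight

$$
\theta_v=\frac v{v+M},\qquad \theta_1=\epsilon,\qquad v\theta_v'=\theta_v(1-\theta_v). \tag{3}
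$$

**Lemma 3.1 (Filtering Form).** *Let Assumption 2.1 hold, $\epsilon>0$ and $h\in L^2(\pi)$. Then $\Phi(\mu)$ is well defined. It is the law of $\lim_{v\to\infty}z_v/v$, where $z_1=0$ and*

$$
dz_v=[\pi_v(Y)+u_v]\,dv+dW_v,\qquad u_v=(1-\theta_v)\,b_v-\theta_v\frac{\Delta_v}v. \tag{4}
$$

The choice $u=0$ would generate $\pi$, and $u=b$ would regenerate $\mu$. Thus, for $\epsilon<1$, FAS shrinks the discrepancy between the two filters by the factor $1-\theta_v$, at the price of a new discrepancy $\Delta_v$.

### 3.2 A Hidden Maximum Principle

Suppose for a moment that $U=0$, $\epsilon<1$ and $\log h$ is bounded. By Itô's formula and (3), the likelihood ratio $Z_\infty$ of the process (4) with respect to $\mathbb P$ satisfies

$$
\log Z_\infty=\int_1^\infty\Big(\ell_v+\frac v2|b_v|^2\Big)\theta'_v\,dv .
$$

Hamilton's gradient estimate (Hamilton, 1993), in its Ornstein–Uhlenbeck form, says precisely that $\ell_v+\frac v2|b_v|^2\le\log\sup h$. Hence

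$$
\sup\frac{d\Phi(\mu)}{d\pi}\le(\sup h)^{1-\epsilon}.
$$

The constant $v/2$ is sharp. To accommodate a nonzero energy, we therefore need a version of the estimate with a remainder.

**Lemma 3.2 (Gradient Estimate with Remainder).** *Let Assumption 2.1 hold, $q\ge2$ and $h\in L^q(\pi)$. Put $R_v=D_q(\mu_v|\pi_v)$, $\tau_v=\min\{\sqrt{R_v},1\}$ and $x_v=\sqrt v\,|b_v|$. For an absolute $c_0\in(0,1/2]$,*

$$
|\Delta_v|\le2G\tau_v,\qquad \frac{x_v^2}2\le R_v-c_0\tau_v^2+\frac{2G}{\sqrt v}\tau_vx_v .
$$

This leads to the main technical estimate.

**Proposition 3.3 (Rényi Step).** *There are absolute constants $C,c_1$ such that the following holds under Assumption 2.1. Let $\epsilon\le1/4$, $q\ge(2G)^C$ and $D:=D_q(\mu|\pi)<\infty$. Then*

$$
(q-1)D_q(\Phi(\mu)|\pi)\le(1-\epsilon)(q-1)D+\epsilon q^{9/4}-\frac{c_1\epsilon\lambda}\Lambda\min\{D,1\}+\mathcal R,
$$

*where $\mathcal R=0$ if $q\ge100\lambda+1$, and $\mathcal R=\exp\big(qD_{2q}(\mu|\pi)-c_1q^3\big)$ otherwise.*

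The loss $\epsilon q^{9/4}$ is caused by the energy. The gain carries an extra factor $\lambda$, because a short horizon exposes $\lambda$ logarithmic scales of $v$ and each contributes equally.

No single order $q$ gives convergence. The remainder vanishes only for $q\gtrsim\lambda$, while the gain exceeds the loss only for $q\ll\lambda^{4/9}$. We therefore start at a large order and halve it repeatedly, using each bound to control the next remainder.

### 3.3 Convergence to the Target

The descent ends with $D_q\le1$ at the order $q=\lambda^{2/5}$. From there, the KL divergence with the target in its *first* argument contracts.

**Proposition 3.4 (KL Step).** *There is an absolute $C$ such that the following holds under Assumption 2.1. If $q,\lambda\ge(2G\Lambda)^C$ and $D_q(\mu|\pi)\le1$, then*

$$
\mathrm{KL}(\pi|\Phi(\mu))\le\min\big\{(1-\epsilon/2)\,\mathrm{KL}(\pi|\mu),\ 3\Lambda/\epsilon\big\}.
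$$

We can now state the main result.

**Theorem 3.5 (Global Convergence).** *There are absolute constants $C_0,C_1$ with the following property. Consider the exact iteration (2) with $\mathcal A=-\kappa I$, at any Galerkin resolution $K$, under Assumption 2.1. Suppose that*

$$
\lambda=\log(1/\epsilon)\ge(2G\Lambda)^{C_0},\qquad D_0:=D_{300\lambda}(\mu_0|\pi)<\infty. \tag{5}
$$

*Then, for every $\delta\in(0,1)$,*

$$
\mathrm{KL}(\pi|\mu_n)\le\delta\qquad\text{for all }\ n\ge\frac{C_1B}\epsilon\log\frac{1+D_0}{\epsilon\delta}.
$$

*In particular, $\pi$ is the only fixed point of $\Phi$ with $D_{300\lambda}(\cdot|\pi)<\infty$.*

Since we may take $\Lambda=e^{G^2+4G}$, the horizon condition holds whenever $\epsilon\le\exp(-e^{CG^2})$. Under that condition, the optimal control $\alpha_\pi$ is the only control that minimizes (1) on its own samples and has an output law in the stated class.

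The assumption on $\mu_0$ covers the usual initializations (Appendix B.6).

- A buffer drawn from $\nu_\infty$ has $D_0\le150\lambda G^2$. The whole iteration count is then independent of $K$.
- The zero control has $D_0\le\lambda(K+150G^2)$, which adds only a $\log K$ term.
- A compactly supported buffer, even a single path, has finite $D_0$ after one update.

## 4. Related Works

**Adjoint-based samplers.** Domingo-Enrich et al. (2025) characterize the critical points of Adjoint Matching. Park et al. (2026) and Domingo-Enrich and Han (2026) relate this characterization to the stochastic maximum principle. These results do not give convergence with the reciprocal projection. Havens et al. (2025) show that a control left unchanged by both the projection and the matching step is optimal, which does not exclude other fixed points of their composition. Blessing et al. (2026) place AS in a larger family of fixed-point iterations and introduce damping to stabilize them. Li et al. (2026) interpret AS as an approximate Newton update, and He et al. (2026) give contraction results for related samplers on discrete spaces. We know of no published global convergence theorem for the unmodified continuous-space iteration with multimodal energies.

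**Filtering and functional inequalities.** The process $z_v$ is the observation form of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). The identity between relative entropy and mismatched estimation error in Appendix B.4 is due to Verdú (2010). Hamilton's estimate is a consequence of the reverse local log-Sobolev inequality (Bakry et al., 2014). Our treatment of small regions of high density is a time-averaged, elementary relative of the regularization theorem of Eldan and Lee (2018). Rényi divergences are standard tools for Langevin and proximal samplers (Vempala and Wibisono, 2019; Chen et al., 2022). Those algorithms apply a fixed Markov kernel, whereas $\Phi$ is nonlinear in $\mu$.

## 5. Examples and Discussions

**Transition paths.** Consider $dx=-\nabla V(x)\,dr+\sqrt{2\vartheta}\,d\mathsf B_r$ on $[0,L]$, conditioned on both endpoints. Its law has density proportional to $\exp(-\int_0^LF(x_r)\,dr)$ with respect to a Brownian bridge, where

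$$
F=|\nabla V|^2/(4\vartheta)-\tfrac12\operatorname{div}\nabla V
$$

(Hairer et al., 2007). Subtract the straight line between the endpoints, and let $Q_\infty$ be $2\vartheta$ times the inverse of the negative Dirichlet Laplacian. Its eigenfunctions are the sine basis used by FAS. If $|\nabla F|\le w$, Assumption 2.1 holds with $G=\max\{1,w\sqrt\vartheta L^{3/2}\}$ at every resolution. Thus one horizon and one rate serve all Galerkin approximations of the transition path distribution, however many reaction channels it has.

**Mixtures.** Every mixture of unit-covariance Gaussians with means in a ball of radius $G$ satisfies Assumption 2.1. Under (5), gradient regression alone recovers the mixture, including its weights.

**The role of the horizon.** Let $U=0$ and $\mu=\mathcal N(y_0,I)$. Then $b_v=y_0/v$, and (4) gives

$$
\Phi(\mu)=\mathcal N\Big(\Big[1-\frac{\epsilon\log(1/\epsilon)}{1-\epsilon}\Big]y_0,\ I\Big).
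$$

So the rate in Theorem 3.5 is optimal up to a factor $\log(1/\epsilon)$. Some upper bound on $\epsilon$ is also necessary. Decreasing noise schedules can produce $\epsilon\ge5$, and then the bracket is less than $-1$.

**Limitations.** We do not claim that (5) is sharp. It lies far outside the settings used in practice, and the theorem gives no speedup over Langevin dynamics. We do not treat regression error, time discretization or gradient clipping. The covariance $Q$ is arbitrary, but $\mathcal A$ must be scalar, so the Laplacian drift used by Park et al. is not covered. For scalar $\mathcal A$ and $\epsilon\neq1$, the laws $\nu_T$ and $\nu_\infty$ are singular when $K=\infty$. This is why the theorem is stated uniformly over finite $K$.

## 6. Conclusion

For Lipschitz energies and a scalar reference drift, exact FAS converges from every initial law satisfying (5) once the horizon is short enough, at a rate independent of the resolution. The mechanism is an exact match between the non-equilibrium correction and a sharp heat-equation estimate. The main remaining problems are to reach horizons that are only polynomially small in $\Lambda$ and to handle a Laplacian drift.

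## A. Overview of Relevant Concepts

**Lipschitz perturbations of a Gaussian.** Let $d\rho\propto e^{-f}d\gamma$ with $|\nabla f|\le a$. We use two known facts.

1. The measure $\rho$ has log-Sobolev constant at most $e^{a^2+4a}$ (Brigati and Pedrotti, 2024). Dimension-free bounds go back to Aida and Shigekawa (1994).
2. The measure $\rho$ is the law of $\mathsf N+\mathsf D$, where $\mathsf N\sim\gamma$ and $|\mathsf D|\le a$. Indeed, its Föllmer drift is a conditional average of $-\nabla f$ (Lehec, 2013).

A log-Sobolev constant $\Lambda$ is also a Poincaré constant, and it gives $W_2^2(\mu,\pi)\le2\Lambda\,\mathrm{KL}(\mu|\pi)$ (Otto and Villani, 2000). Log-Sobolev constants add under convolution. Thus, with $s=v-1$, the law of $z_v$ has log-Sobolev constant at most $s+\Lambda s^2\le\Lambda v^2$.

**Filtering.** Under $\mathbb P$ we have $dz_v=\pi_v(Y)\,dv+dW_v$, where the Brownian motion $W$ generates the filtration $(\mathcal F_v)$ of $z$. For $\phi\in L^2(\pi)$, the martingale $\pi_v(\phi)$ satisfies

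$$
d\pi_v(\phi)=\nabla_z\pi_v(\phi)\cdot dW_v,\qquad \nabla_z\pi_v(\phi)=\operatorname{Cov}_{\pi_v}(\phi,Y).
$$

In particular,

$$
d\ell_v=b_v\cdot dW_v-\tfrac12|b_v|^2dv,\qquad \ell_1=0. \tag{6}
$$

**Posterior variance.** For $\phi\in L^2(\pi)$,

$$
\mathbb E\operatorname{Var}_{\pi_v}(\phi)\ge\frac{\operatorname{Var}_\pi(\phi)}{\Lambda v}. \tag{7}
$$

This is known (Klartag and Putterman, 2023; Chen et al., 2022), and we recall the argument. Put $f(s)=\operatorname{Var}(\pi_{1+s}(\phi))$. The Poincaré inequality for $z_v$ gives $f'(s)\ge f(s)/(s+\Lambda s^2)$. Integrating to infinity gives $f(s)\le\frac{\Lambda s}{1+\Lambda s}\operatorname{Var}_\pi(\phi)$, which implies (7).

## B. Proofs and Derivations

### B.1 Proof of Lemma 3.1

Replace $X_t$ by $e^{(T-t)\mathcal A}X_t$, whiten, and reparametrize time by the fraction $t\in[0,1]$ of accumulated variance. The reference becomes $\sqrt\epsilon$ times a Brownian motion, and $-\nabla g(y)=My-\nabla U(y)$. The minimizer of (1) is a conditional expectation, so the new sampler is

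$$
d\xi_t=\epsilon\,\mathsf E\big[MY-\nabla U(Y)\ \big|\ tY+\sqrt{\epsilon t(1-t)}\,\mathsf N=\xi_t\big]\,dt+\sqrt\epsilon\,d\mathsf B_t , \tag{8}
$$

where $\mathsf E$ averages over independent $Y\sim\mu$ and $\mathsf N\sim\gamma$. This is the AS update. Set

$$
v=1+\frac t{\epsilon(1-t)},\qquad z_v=\frac{\xi_t}{\epsilon(1-t)}.
$$

The conditional law in (8) is then $\mu_v$, and $dt/(1-t)=dv/(v+M)$. Therefore

$$
dz_v=\frac{z_v+\mu_v(MY-\nabla U)}{v+M}\,dv+dW_v .
$$

The density of $\pi_v$ is proportional to $\exp(z_v\cdot y-v|y|^2/2-U(y))$. Integration by parts gives $z_v=v\pi_v(Y)+\pi_v(\nabla U)$. Substituting this proves (4).

It remains to check well-posedness. By Cauchy–Schwarz, $\mu(e^{|y|^2/8})<\infty$. Hence $\psi_v(z)=\log\mu(e^{z\cdot y-(v-1)|y|^2/2})$ satisfies

$$
-C_\mu(v+|z|)\le\psi_v(z)\le C_\mu+2|z|^2/v .
$$

The convex function $x\mapsto\psi_v(vx)/v$ thus has quadratic growth, uniformly in $v$. Its gradient has linear growth, that is, $|\mu_v(Y)|\le C'_\mu(1+|z_v|/v)$. Since $z_v/v=\xi_t/(\epsilon(1-t)+t)$, the drift in (8) has uniformly linear growth on $[0,1)$. It is also locally Lipschitz there. So (8) has a unique solution, and $\xi_1=\lim z_v/v$ exists. ∎

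By Girsanov's theorem, the law of (4) on $\mathcal F_V$ has $\mathbb P$-density

$$
Z_V=\exp\Big(\int_1^Vu\cdot dW-\frac12\int_1^V|u|^2dv\Big).
$$

The growth bound shows that $b$ and $u$ have moments of all orders on bounded intervals.

### B.2 Proof of Lemma 3.2

Fix $(v,z_v)$, drop the subscript $v$ from $x,\tau,R$, and put $k=d\mu_v/d\pi_v$. Pinsker's inequality gives $\pi_v(|k-1|)\le2\tau$, which proves the bound on $\Delta_v$.

Put $a=G/\sqrt v$. By Appendix A, we can realize $Y\sim\pi_v$ as $\sqrt v\,(Y-z_v/v)=\mathsf N+\mathsf D$ with $|\mathsf D|\le a$. Write $\mathsf E$ for expectation in this coupling. Let $\mathsf n$ be the component of $\mathsf N$ in the direction of $b_v$ (any direction if $b_v=0$), and let $x_0=\mathsf E[k\mathsf n]$. Then $x\le x_0+2a\tau$, and hence

$$
x^2/2\le x_0^2/2+2a\tau x. \tag{9}
$$

We have $\mathsf E[k(1+x_0(\mathsf n-x_0)/2)]=1$ and $\mathsf Ek^2\le e^R$. Cauchy–Schwarz and a Gaussian shift give

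$$
e^{-R}\le\mathsf E\big(1+x_0(\mathsf n-x_0)/2\big)_+^2=e^{-x_0^2/2}\,\mathsf E\chi(x_0\mathsf n),\qquad \chi(y)=(1+y/2)_+^2e^{-y}.
$$

The function $\chi$ is unimodal, with maximum $\chi(0)=1$ and $\chi''(0)=-1/2$. Thus $\chi(y)\le1-c\min\{y^2,1\}$, and

$$
x_0^2/2\le R-c'\min\{x_0^2,1\}.
$$

If $x_0^2\ge R$, the right side is at most $R-c'\tau^2$. Otherwise $x_0^2/2\le R-\tau^2/2$ directly. Combining with (9) completes the proof. ∎

### B.3 Proof of Proposition 3.3

Put $p=q-1$ and $A=pD=\log\pi(h^q)$. The hypothesis on $q$ lets us assume that $q$ exceeds any fixed power of $2G$. Let $\mathbb P^{(q)}$ be the law of the observations under the prior $e^{-A}h^q\pi$. Its density on $\mathcal F_v$ is $e^{-A}\pi_v(h^q)$.

**Step 1: A variational inequality.** Fix $V\ge M$ and $j\ge1$. Let $\tilde{\mathbb P}$ have $\mathbb P$-density proportional to $\min\{Z_V^q,j\}$. This density is bounded, which justifies the expectations below. By martingale representation, $W$ has an adapted drift $r$ under $\tilde{\mathbb P}$, and the relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P$ on $\mathcal F_v$ is $\frac12\tilde{\mathbb E}\int_1^v|r|^2$. Consequently,

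$$
\log\mathbb E\min\{Z_V^q,j\}\le q\,\tilde{\mathbb E}\log Z_V-\mathrm{KL}(\tilde{\mathbb P}|\mathbb P)=\frac12\tilde{\mathbb E}\int_1^V\big(p|r|^2-q|r-u|^2\big)dv=:J .
$$

We will bound $J$ by the right side of the proposition, uniformly in $j$ and $V$. This suffices. If that bound is finite, then $Z_V$ converges in $L^q$, and Jensen's inequality gives $pD_q(\Phi(\mu)|\pi)\le\log\mathbb EZ_\infty^q$.

Let $S_v\ge0$ be the relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P^{(q)}$ on $\mathcal F_v$. Since $pR_v=\log\pi_v(h^q)-q\ell_v$,

$$
\Gamma_v:=S_v+p\,\tilde{\mathbb E}R_v=A+\frac12\tilde{\mathbb E}\int_1^v|r|^2-q\,\tilde{\mathbb E}\ell_v\ \ge0 .
$$

By (6), $\Gamma_1=A$ and $\Gamma'=\frac12\tilde{\mathbb E}(q|r-b|^2-p|r|^2)$.

Let $\omega$ be a continuous, piecewise $C^1$ function with values in $(0,1]$ and $\omega_1=\epsilon$. Adding $(1-\omega_V)\Gamma_V\geq0$ to $J$ gives

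$$
J\le(1-\epsilon)A+\int_1^V\Big(\tilde{\mathbb E}\big[\tfrac12\mathcal Q-p\omega'R\big]-\omega'S\Big)dv, \tag{10}
$$

where $\mathcal Q=\omega p|r|^2-q|r-u|^2+(1-\omega)q|r-b|^2$.

Write $u=b-\theta\hat b$, with $\hat b=b+\Delta/v$. Then

$$
\mathcal Q=-\omega|r-b|^2+2(r-b)\cdot(\omega pb-q\theta\hat b)+\omega p|b|^2-q\theta^2|\hat b|^2 .
$$

Set $\zeta=q\theta-p\omega$ and $N=\zeta^2/\omega-\zeta+v\zeta'$. By (3), $q\theta(1-\theta)=pv\omega'+v\zeta'$. Maximizing over $r$ therefore gives

$$
\mathcal Q\le(pv\omega'+N)|b|^2+\frac{2q\theta}v\Big(\frac\zeta\omega-\theta\Big)b\cdot\Delta+\frac{q^2\theta^2}{\omega v^2}|\Delta|^2. \tag{11}
$$

**Step 2: Choice of the multiplier.** Let $\mathcal I=(e^{p/100},M)$. This interval is empty when $q\ge100\lambda+1$. Define

$$
\beta_v=\exp\Big(-\frac3p\int_{[1,v]\setminus\mathcal I}\frac{dw}w\Big),\qquad \eta=q-p\beta,\qquad \zeta=\frac v{v+M\eta},\qquad \omega=\frac{q\theta-\zeta}p .
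$$

The definitions give

$$
1\le\eta\le\min\{q,1+3\log v\},\qquad \beta\ge v^{-3/p},\qquad \beta\ge e^{-3/100}\min\{1,(M/v)^{3/p}\}.
$$

Off $\mathcal I$ we have $v\eta'=3\beta$. On $\mathcal I$ we have $\eta'=0$ and $\eta\ge p/40$. Direct calculation gives

$$
1-\omega=(1-\theta)\big[\beta+(1-\beta)(1-\zeta)\big],\qquad p\omega'=\frac{qM}{(v+M)^2}-\frac{M(\eta-v\eta')}{(v+M\eta)^2}.
$$

Since $\theta'=M/(v+M)^2$, it follows that

$$
\omega_1=\epsilon,\qquad \zeta\le\theta\le\omega\le1,\qquad \beta\theta'\le\omega'\le2\theta'. \tag{12}
$$

Next, $v\zeta'-\zeta=-\zeta^2(1+M\eta')$. Using $\omega\ge\theta$,

$$
N=\zeta^2\Big(\frac{1-\omega}\omega-M\eta'\Big)\le\frac{vM}{(v+M\eta)^2}\big[\beta+(1-\beta)(1-\zeta)-v\eta'\big].
$$

We claim that $(1-\beta)(1-\zeta)\le\beta$. For $v\le4q^2M$ this holds because $\beta\ge1/2$. For larger $v$,

$$
1-\zeta\le qM/v\le\tfrac12(M/v)^{1/2}\le\beta .
$$

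So the bracket is at most $-\beta$ off $\mathcal I$, and it is at most $1$ on $\mathcal I$. Therefore

$$
N\le-\beta v\theta'/\eta^2\ \text{ off }\mathcal I,\qquad N\le4v\theta'/\eta^2\ \text{ on }\mathcal I. \tag{13}
$$

**Step 3: A pointwise bound.** By (12), both $\zeta/\omega$ and $\theta$ lie in $[\zeta,1]$. Their difference is thus at most $1-\zeta\le\eta(1-\theta)$. Also $\theta/v^2=\theta'(1/v+1/M)$. Inserting $|\Delta|\le2G\tau$ in (11) gives

$$
\tfrac12\mathcal Q-p\omega'R\le p\omega'\Big(\frac{x^2}2-R\Big)+\frac{Nx^2}{2v}+\theta'\Big[\frac{2q\eta G}{\sqrt v}x\tau+2q^2G^2\Big(\frac1v+\frac1M\Big)\tau^2\Big].
$$

Apply Lemma 3.2 and (12) to the first term. It contributes $-c_0p\beta\theta'\tau^2$ and another multiple of $x\tau$. Together, the $x\tau$ terms are at most $\theta'$ times

$$
\frac{6q\eta G}{\sqrt v}x\tau\le\frac\beta{2\eta^2}x^2+\frac{18q^2\eta^4G^2}{\beta v}\tau^2 .
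$$

With (13), we obtain

$$
\tfrac12\mathcal Q-p\omega'R\le\theta'\Big[(E_v-c_0p\beta)\tau^2+\frac{3x^2}{\eta^2}\mathbf 1_{\mathcal I}\Big],\qquad E_v=\frac{20q^2\eta^4G^2}{\beta v}+\frac{2q^2G^2}M. \tag{14}
$$

**Step 4: The loss.** For $v\ge q^8$ we have $\beta^2v\ge q^7$, so the first term of $E_v$ is at most $c_0p\beta/2$. For $v\le q^8$ we have $\beta\ge1/2$. Since $\theta'\le1/M\le2\epsilon$ and $\int\theta'\le1$,

$$
\int_1^\infty\theta'\Big(E_v-\frac{c_0p\beta}2\Big)_+dv\le C\epsilon q^2G^2\Big(1+\int_1^{q^8}(1+3\log v)^4\frac{dv}v\Big)\le\epsilon q^{9/4}. \tag{15}
$$

**Step 5: The gain and the remainder.** After (14) and (15), the part of the integrand in (10) that remains is

$$
-\omega'S+\theta'\,\tilde{\mathbb E}\Big[-\frac{c_0p\beta}2\tau^2+\frac{3x^2}{\eta^2}\mathbf 1_{\mathcal I}\Big]. \tag{16}
$$

It is nonpositive for $v>M$. Let $v\le M$, so that $\beta\ge1/2$.

On $\mathcal I$ we have $G/\sqrt v\le1/4$, and Lemma 3.2 gives $x^2\le5R$. For a small absolute $c_2$ and large $q$, it follows that on $\mathcal I$

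$$
\frac{3x^2}{\eta^2}\le\frac{CR}{q^2}\le\frac{c_0p}8\tau^2+\frac14(R-c_2q^3)_+ .
$$

Since $p\tau^2\ge1-e^{-pR}$, the quantity (16) is at most $\frac{\theta'}2(\tilde{\mathbb E}\Theta-S)$, where

$$
\Theta=-\frac{c_0}4(1-e^{-pR})+\frac12(R-c_2q^3)_+\mathbf 1_{\mathcal I}.
$$

The entropy inequality now removes the auxiliary measure:

$$
\tilde{\mathbb E}\Theta-S\le\log\mathbb E^{(q)}e^\Theta\le\mathbb E^{(q)}e^\Theta-1\le-\frac{c_0}8\,\mathbb E^{(q)}(1-e^{-pR})+\mathbf 1_{\mathcal I}\,e^{-c_2q^3/2}\,\mathbb E^{(q)}e^{R/2}. \tag{17}
$$

For the first expectation, Jensen's inequality and (7) give

$$
\mathbb E^{(q)}(1-e^{-pR})=e^{-A}\,\mathbb E\big[\pi_v(h^q)-\pi_v(h)^q\big]\ge e^{-A}\,\mathbb E\operatorname{Var}_{\pi_v}(h^{q/2})\ge\frac{1-e^{-D}}{\Lambda v}.
$$

The last step uses $\pi(h^{q/2})^2\le e^{(q-2)D}$, which follows from $D_{q/2}\le D$.

For the second expectation, $D_{2q}(\mu_v|\pi_v)\ge R$ implies $\pi_v(h^q)e^{R/2}\le\pi_v(h^{2q})^{1/2}$. Hence

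$$
\mathbb E^{(q)}e^{R/2}\le\pi(h^{2q})^{1/2}\le e^{qD_{2q}(\mu|\pi)}.
$$

Finally, $\int_1^M\theta'\,dv/v\ge(\log M)/(4M)\ge\epsilon\lambda/8$. Integrating (17) against $\theta'/2$ and combining with (10) and (15) proves the proposition. ∎

### B.4 Proof of Proposition 3.4

By data processing,

$$
\mathrm{KL}(\pi|\Phi(\mu))\le\frac12\int_1^\infty\mathbb E|u|^2dv. \tag{18}
$$

**The absolute bound.** By (6), $\frac12\int_1^v\mathbb E|b|^2=-\mathbb E\ell_v$. This is the relative entropy between the laws of $z_v$ under the priors $\pi$ and $\mu$. By joint convexity it is at most $(v-1)W_2^2(\pi,\mu)/2\le(v-1)\Lambda$. Since $(1-\theta)^2$ is decreasing, (4) and (18) give

$$
\mathrm{KL}(\pi|\Phi(\mu))\le2\Lambda\int_1^\infty(1-\theta)^2dv+\int_1^\infty\frac{4G^2}{(v+M)^2}dv\le\frac{2\Lambda}\epsilon+4G^2\epsilon\le\frac{3\Lambda}\epsilon .
$$

**A dissipation inequality.** Assume $\mathcal K:=\mathrm{KL}(\pi|\mu)<\infty$. Put

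$$
k(v)=\mathbb E\,\mathrm{KL}(\pi_v|\mu_v)=\mathcal K+\mathbb E\ell_v,\qquad \mathsf t_v=\mathrm{TV}(\pi_v,\mu_v).
$$

Then $k'=-\frac12\mathbb E|b|^2$, $\mathbb E\mathsf t_v^2\le k(v)/2$ and $|\Delta_v|\le2G\mathsf t_v$. By convexity, $|u|^2\le(1-\theta)|b|^2+\theta|\Delta|^2/v^2$. Integrating by parts in (18),

$$
\mathrm{KL}(\pi|\Phi(\mu))\le(1-\epsilon)\mathcal K-\int_1^\infty\theta'k\,dv+\int_1^\infty\frac{2G^2\,\mathbb E\mathsf t_v^2}{v(v+M)}dv .
$$

Let $v_0=4G^2\le M$. For $v\ge v_0$, the last integrand is at most $\theta'k/2$. Hence

$$
\mathrm{KL}(\pi|\Phi(\mu))\le(1-\epsilon)\mathcal K-\frac12\int_1^\infty\theta'k\,dv+2G^2\epsilon\int_1^{v_0}\mathbb E\mathsf t_v^2\,dv. \tag{19}
$$

**Splitting the density.** Write $h=h_1+h_2$ with $h_1=\min\{h,e^2\}$, and put $m=\pi(h_2)$ and $p=q-1$. Then

$$
m\le e^{-2p}\pi(h^q)\le e^{-p},\qquad m\le2\mathcal K. \tag{20}
$$

The second bound holds because $\mathcal K=\pi(h-1-\log h)$, and $y-1-\log y\ge y/2$ for $y\ge e^2$.

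The triangle inequality gives $2\mathsf t_v\le|\pi_v(h)-1|+\pi_v(|h-1|)$, so $\mathsf t_v\le\min\{1,\pi_v(|h-1|)\}$. Put $H_v=\pi_v(h_2)$ and $\varphi_v=H_v/(1+H_v)$. Then $\mathsf t_v\le\pi_v(|h_1-1|)+2\varphi_v$, and

$$
\mathbb E\mathsf t_v^2\le2\operatorname{Var}_\pi(h_1)+2m^2+8\,\mathbb E\varphi_v^2. \tag{21}
$$

**The bounded part.** For $y\ge0$ and $a>0$,

$$
|\min\{y,e^2\}-\min\{a,e^2\}|\le2e^2\,|\sqrt{y/a}-1|.
$$

Take $a=\pi_v(h)$, and bound the squared Hellinger distance by relative entropy. This gives $\operatorname{Var}_{\pi_v}(h_1)\le4e^4\,\mathrm{KL}(\pi_v|\mu_v)$. By (7),

$$
\int_1^\infty\theta'k\,dv\ge\frac{\operatorname{Var}_\pi(h_1)}{4e^4\Lambda}\int_1^M\frac{\theta'}v\,dv\ge\frac{c\,\epsilon\lambda}\Lambda\operatorname{Var}_\pi(h_1). \tag{22}
$$

**The unbounded part.** We may assume $m>0$. Apply Itô's formula to the nonnegative process $\log(1+H_v)$, and use Fatou's lemma. This gives

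$$
\int_1^\infty\mathbb E|\nabla_z\varphi_v|^2dv\le\int_1^\infty\mathbb E\frac{|\nabla_zH_v|^2}{(1+H_v)^2}dv\le2m .
$$

Jensen's inequality and the log-Sobolev inequality for $z_v$ give

$$
\mathbb E\varphi_v^2\,\log\frac{\mathbb E\varphi_v^2}{(\mathbb E\varphi_v)^2}\le\operatorname{Ent}(\varphi_v^2)\le2\Lambda v^2\,\mathbb E|\nabla_z\varphi_v|^2 .
$$

We have $\mathbb E\varphi_v\le m\le e^{-p}$. So either $\mathbb E\varphi_v^2\le m^{3/2}$, or the logarithm is at least $p/2$. Consequently,

$$
\int_1^{v_0}\mathbb E\varphi_v^2\,dv\le v_0m^{3/2}+\frac{8\Lambda v_0^2}p\,m\le\frac{C\Lambda G^4}p\,\mathcal K. \tag{23}
$$

Substituting (20)–(23) into (19) yields

$$
\mathrm{KL}(\pi|\Phi(\mu))\le\Big(1-\epsilon+\frac{C\epsilon\Lambda G^6}p\Big)\mathcal K-\epsilon\Big(\frac{c\lambda}\Lambda-16G^4\Big)\operatorname{Var}_\pi(h_1).
$$

Under the assumptions on $q$ and $\lambda$, the right side is at most $(1-\epsilon/2)\mathcal K$. ∎

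### B.5 Proof of Theorem 3.5

**Replay buffers.** Let $\mathsf F$ be $D_q(\cdot|\pi)$ or $\mathrm{KL}(\pi|\cdot)$. Both have convex sublevel sets. Suppose that, from some epoch on,

$$
\mathsf F(\Phi(\bar\mu_n))\le\max\{(1-\epsilon/2)\,\mathsf F(\bar\mu_n),\ d_*\}. \tag{24}
$$

If the $B$ stored laws have $\mathsf F\le d$ with $d\ge d_*$, then every later output has $\mathsf F\le\max\{(1-\epsilon/2)d,d_*\}$. After $B$ epochs only such outputs are stored. Thus $\mathsf F\le d_*$ holds permanently after $B\lceil2\epsilon^{-1}\log(d/d_*)\rceil$ epochs.

**The highest order.** Let $q_j=2^j\lambda^{2/5}$, and let $j_*$ be the first index with $q_{j_*}\ge100\lambda+1$. Then $q_{j_*}\le300\lambda$ and $j_*\le C\log\lambda$. For large $C_0$, every $q_j$ is large enough for Propositions 3.3 and 3.4.

Whenever $\mathcal R\le\epsilon$, Proposition 3.3 gives

$$
D_q(\Phi(\mu)|\pi)\le(1-\epsilon)D+2\epsilon q^{5/4}\le\max\{(1-\epsilon/2)D,\ 4q^{5/4}\}. \tag{25}
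$$

At $q=q_{j_*}$ we have $\mathcal R=0$. So this divergence stays finite, and the iteration is well defined. After $CB\epsilon^{-1}\log(2+D_0)$ epochs, the divergence is permanently at most $4q_{j_*}^{5/4}$.

**Descending through the orders.** Let $q=q_j$ with $j<j_*$, and suppose that $D_{2q}\le4(2q)^{5/4}\le10q^{5/4}$ holds permanently. Since $q\ge\lambda^{2/5}$,

$$
\mathcal R\le\exp(10q^{9/4}-c_1q^3)\le\exp(-c_1\lambda^{6/5}/2)\le\epsilon .
$$

So (25) applies at order $q$, starting from $D_q\le10q^{5/4}$. After $CB/\epsilon$ more epochs, $D_q\le4q^{5/4}$ holds permanently. Induction brings us to $q_0=\lambda^{2/5}$.

**The lowest order.** At $q=q_0$, condition (5) gives

$$
q^{9/4}+1=\lambda^{9/10}+1\le\frac{c_1\lambda}{2\Lambda}.
$$

If $D\ge1/2$, Proposition 3.3 therefore gives $D_q(\Phi(\mu)|\pi)\le(1-\epsilon)D$. If $D<1/2$, then (25) gives $D_q(\Phi(\mu)|\pi)\le1/2+2\epsilon\sqrt\lambda\le1$. Thus (24) holds with $d_*=1$. In total, $D_{q_0}(\bar\mu_n|\pi)\le1$ holds permanently after

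$$
CB\epsilon^{-1}\big(\log(2+D_0)+\log\lambda\big)
$$

epochs.

**Contraction.** Proposition 3.4 now applies at every epoch. After $B$ more epochs, all stored laws satisfy $\mathrm{KL}(\pi|\cdot)\le3\Lambda/\epsilon$. Apply (24) to this divergence with $d_*=\delta$. Since $\Lambda\le\lambda\le1/\epsilon$, the total number of epochs is as claimed.

Finally, $\Phi(\pi)=\pi$ by Lemma 3.1. Any fixed point with finite $D_0$ generates a constant sequence, so it equals $\pi$. ∎

### B.6 Initializations

For $\mu_0=\gamma$ we have $h=e^U\gamma(e^{-U})$. Gaussian concentration gives

$$
\log\pi(h^q)=\log\gamma(e^{(q-1)U})+(q-1)\log\gamma(e^{-U})\le q(q-1)G^2/2 .
$$

Hence $D_q(\gamma|\pi)\le qG^2/2$.

The zero control generates $\nu_T\le\epsilon^{-K/2}\gamma$. For $q\ge2$, this gives $D_q(\nu_T|\pi)\le K\lambda+qG^2/2$.

If $\mu$ has compact support, the drift in (8) is bounded. By Girsanov's theorem, $d\Phi(\mu)/d\nu_T$ has moments of all orders under $\nu_T$. The ratio $d\nu_T/d\pi$ is bounded when $\epsilon<1$. Thus $D_q(\Phi(\mu)|\pi)<\infty$ for every $q<\infty$. ∎
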